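\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\bbr}{{\mathbb R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\by}{{\bf y}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Paths in high excursion sets]
{Paths in high excursion sets of non-smooth Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60G15, 60F10. Secondary 60G60, 60K35.}
\keywords{Gaussian field, high excursions, connection probability, minima}

\begin{abstract}
We study the probability that two points are joined by a path along
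which an isotropic Gaussian field on $\bbr^d$ exceeds a high level $u$.
For completely monotone covariances that vanish at infinity and have a
cusp of order $\alpha\in(0,1)$ at the origin, we find the correction to
the Gaussian large deviation rate up to $o(u^{2/(2+\alpha)})$. Its
coefficient is an explicit functional of the optimal measure times a
constant that depends only on $\alpha$ and $d$. For $d\geq2$ the
connection is more likely than a high minimum over the straight segment
by a stretched exponential factor, and in high dimensions the correction
changes sign. For the covariance $e^{-r}$, in contrast, the leading
correction is the same in all dimensions and is given by the first zero
of the Airy function.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a Gaussian field $(X(x),\,x\in\bbr^d)$ with mean zero,
continuous realizations and covariance $R(|x-x'|)$. For $b>0$ put
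$$
\Psi_d(u)=P\bigl(X>u\text{ along some path from $0$ to $be_1$}\bigr).
$$
This is the probability that two points lie in the same component of an
excursion set. For $d=1$ it is the right tail of $\min_{[0,b]}X$. Its
logarithmic asymptotics were found by \cite{AMS}. If $R$ decreases to
zero, then the straight segment is an optimal path and, in every dimension,
\begin{equation}\label{e:log}
\lim_{u\to\infty}\frac{\log\Psi_d(u)}{u^2}=-\frac1{2\sigma_*^2},
\qquad
\sigma_*^2=\min_{\nu}\iint R(|t-s|)\,\nu(ds)\,\nu(dt),
\end{equation}
where $\nu$ runs over the probability measures on $[0,b]$. We write
$\nu_*$ for the optimal measure.

The refinements of \eqref{e:log} that we know of concern the minimum
over a fixed set. For very smooth processes \cite{CS} obtained a power
of $u$ as the prefactor. For non-smooth processes \cite{WCS} related the
correction to small ball probabilities. They showed that its logarithm
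is of order $-u^{2/3}$ for a class of Markov processes, and gave a lower
bound for other processes whose optimal measure has full support.
\cite{DHN} proved that this bound has the right order for fractional
Brownian motion with $H<1/2$, and also treated finite contact sets. The
overshoot and the location of a high minimum are described in \cite{HN}.
In a different regime, that of a fixed level and a growing distance, the
capacity of a segment gives the leading order of connection
probabilities for strongly correlated fields; see \cite{GRS} and \cite{MS}.

Here we return to the original question, in which the path is free. We
assume that
\begin{equation}\label{e:ass}
\begin{gathered}
R\text{ is completely monotone},\qquad R(\infty)=0,\\
R(0)-R(r)\sim c_0r^\alpha\ \text{ as }r\downarrow0,\quad c_0>0,\ 0<\alpha<1.
\end{gathered}
\end{equation}
Then $\nu_*/\sigma_*^2$ has a density $f$ on $(0,b)$, and our main
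result is that
\begin{equation}\label{e:main}
\log\Psi_d(u)=-\frac{u^2}{2\sigma_*^2}
-\bigl(\kappa_{\alpha,d}+o(1)\bigr)
\int_0^b\bigl(\sqrt{c_0}\,uf(t)\bigr)^{2/(2+\alpha)}\,dt,
\end{equation}
with a real constant $\kappa_{\alpha,d}$ depending only on $\alpha$ and $d$.

The dimension, absent from \eqref{e:log}, enters for the following
reason. The conditioned field forms a ridge, which falls off like
$u|y|^{1+\alpha}$ at distance $|y|$ from its crest, while the
fluctuations are of size $|y|^{\alpha/2}$. The two balance at
$|y|=u^{-2/(2+\alpha)}$. This is also the scale of the small ball effect
along the ridge, so the path can go around the dips that a fixed segment
must pay to remove. We prove that
$\kappa_{\alpha,1}>\max(0,\kappa_{\alpha,2})$ and that
$\kappa_{\alpha,d}\to-\infty$ as $d\to\infty$. We have no closed formula
for $\kappa_{\alpha,d}$ and do not determine its sign for $d=2,3$. For
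$R(r)=e^{-r}$ the ridge is logarithmically stiffer, and we show that
\eqref{e:main} holds with $\alpha=1$ and an explicit constant
independent of $d$.

Section \ref{sec:measure} describes the optimal measure and adapts the
change of measure of \cite{WCS} to curved paths. The main theorem is
stated in Section \ref{sec:main} and proved in Sections \ref{sec:lower}
and \ref{sec:upper}. The event is not convex and the dependence has long
range. We deal with this by a periodic cell problem and by cutting at
scales that carry little energy, two devices borrowed from
homogenization; see \cite{BD}. Section \ref{sec:dim} concerns the
dimension and Section \ref{sec:exp} the exponential covariance. Examples
are in Section \ref{sec:examples}.

\section{The optimal measure and curved paths}\label{sec:measure}

Until Section \ref{sec:exp} we assume \eqref{e:ass}. Dividing $X$ by
$\sqrt{c_0}$, we take $c_0=1$. Put $H=\alpha/2$ and $\gamma=1/(1+H)$.
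For a measure $\nu$ we write $\nu(F)=\int F\,d\nu$,
$R\nu(x)=\int R(|x-z|)\,\nu(dz)$ and $R[\nu]=\nu(R\nu)$. By Bernstein's
theorem $R(r)=\int e^{-sr}\pi(ds)$ for a finite measure $\pi$ on
$(0,\infty)$, so $R$ is a covariance in every dimension.

Call a finite measure $\mu$ on $[0,b]$ \emph{admissible} if on $(0,b)$
it has a continuous density $f$ with $0<c\leq f(t)\leq C/\min(t,b-t)$.

\begin{lemma}\label{l:mu}
The measure $\mu=\nu_*/\sigma_*^2$ is admissible, and $R\mu=1$ on $[0,b]$.
\end{lemma}
\begin{proof}
As $R$ is strictly convex, $\nu_*$ is unique and has full support by
Theorem 2.1 of \cite{WCS}. Hence $R\mu=1$ on $[0,b]$ by Theorem 4.3 of
\cite{AMS}. Since $R$ strictly decreases, $R\mu<1$ on the rest of the line.

The Fourier transform $\hat R(\omega)=\int2s(s^2+\omega^2)^{-1}\pi(ds)$
is a Stieltjes function of $\omega^2$. Its reciprocal is therefore a
complete Bernstein function of $\omega^2$ (\cite{SSV}, Theorem 7.3), which gives
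$$
1/\hat R(\omega)=k_0+k_1\omega^2+\int_\bbr(1-\cos\omega t)\,j(|t|)\,dt
$$
with $k_0,k_1\geq0$ and $j$ completely monotone. Here $j\neq0$, because
$R$ is not an exponential. For $\varphi\in C_c^\infty(0,b)$ let
$\varphi_1\in L^1$ have Fourier transform $\hat\varphi/\hat R$. Then
$R*\varphi_1=\varphi$, $\int\varphi_1=k_0\int\varphi$, and
$\varphi_1=-j*\varphi$ off $[0,b]$. The identity
$\mu(\varphi)=\int\varphi_1-\int(1-R\mu)\varphi_1$ shows that
$$
f(t)=k_0+\int_{s\notin[0,b]}\bigl(1-R\mu(s)\bigr)\,j(|t-s|)\,ds .
$$
The contribution $f_1(t)$ of $s<0$ is continuous, positive and
decreasing on $(0,\infty)$. Thus $f\geq f_1(b)>0$ and
$tf_1(t)\leq\mu([0,b])$. The contribution of $s>b$ is treated in the same way.
\end{proof}

We work with an arbitrary admissible $\mu$ and magnify space by
$L=u^\gamma$. From now on $X$ denotes the field $L^HX(\cdot/L)$, with
covariance $R_L(r)=L^\alpha R(r/L)$. Points are written
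$x=(t,y)\in\bbr\times\bbr^{d-1}$. Let $\mu_L=L\mu(\cdot/L)$, which has
density $f(t/L)$, and let $m(t,y)=R_L\mu_L(t,0)$. Fix $r_0>0$ and put
$\Sigma=[0,bL]\times\{|y|\leq r_0L\}$. A function \emph{connects} two
sets if it is positive along a path joining them. Define
$$
Z_L=e^{R_L[\mu_L]/2}\,P\bigl(X-m\text{ connects $\{t=0\}$ to $\{t=bL\}$ in }\Sigma\bigr),
$$
and define $Z_L^0\leq Z_L$ in the same way with the points $0$ and
$bLe_1$ in place of the two faces. For the measure of Lemma \ref{l:mu},
$m$ is the rescaled level $u$ and $R_L[\mu_L]=u^2/\sigma_*^2$. Constants
$c,C$ may depend on $R,d,b,\mu,r_0$; further dependence is shown by subscripts.

The bound $(sr)^je^{-sr}\leq C_j(1-e^{-sr})$ and the monotone density
theorem give
\begin{equation}\label{e:R}
|R_L^{(j)}(r)|\leq C_jr^{\alpha-j}\quad(j\geq1),\qquad
-R_L'(r)\geq cr^{\alpha-1}\quad(r=O(L)).
\end{equation}
The Fourier transform of $R$ in $\bbr^d$ is a multiple of
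$\int s(s^2+|\omega|^2)^{-(d+1)/2}\pi(ds)$, and
$\pi(s,\infty)\sim s^{-\alpha}/\Gamma(1-\alpha)$ by Karamata's theorem.
Hence the Fourier transform $S_L$ of $R_L$ is radially decreasing and,
after an integration by parts,
\begin{equation}\label{e:S}
S_L/S_\infty\to1\quad\text{uniformly on }|\omega|\geq\omega_L:=L^{-1}\log L .
\end{equation}
Here $S_\infty=c|\omega|^{-d-\alpha}$ is normalized by
$(2\pi)^{-d}\int(1-\cos\omega\cdot x)S_\infty\,d\omega=|x|^\alpha$. The
Cameron--Martin norm of $X$ is given by
$\|g\|_X^2=(2\pi)^{-d}\int|\hat g|^2/S_L$. Dilating a smooth cutoff
function, we see that a constant on $\Sigma$ extends to a function of norm $o(1)$.

We will use Dudley's entropy bound, the Gaussian isoperimetric
inequality and the following facts about a centered continuous Gaussian
field $Y$. Where no source is given, see \cite{LS}.
\begin{enumerate}
\item[(G1)] If $F=\sup Y<\infty$ and all variances are at most
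$\sigma^2$, then $\log Ee^{qF}\leq qEF+q^2\sigma^2/2$.
\item[(G2)] If $A=-A$, then $P(Y\in A+g)\geq e^{-\|g\|_Y^2/2}P(Y\in A)$.
\item[(G3)] If all covariances are nonnegative, then open increasing
events are positively correlated (\cite{Pitt}).
\item[(G4)] Symmetric convex events are positively correlated (\cite{Royen}).
\item[(G5)] If $Y$ is indexed by $[0,\ell]$ and
$\|Y(t)-Y(s)\|_2\leq\varsigma(|t-s|^H+|t-s|)$, then Talagrand's small
ball bound gives
$$
-\log P(\sup|Y|<1)\leq C_H\bigl[(\varsigma+\varsigma^{1/H})\ell+\log(2+\|Y(0)\|_2)\bigr].
$$
\end{enumerate}

A \emph{profile} is a step function $\by$ on $[0,bL]$ whose graph lies in
$\Sigma$. Let $\mu_\by$ be the image of $\mu_L$ under $t\mapsto(t,\by(t))$. Put
\begin{gather*}
\psi_L(\tau,y)=R_L(|\tau|)-R_L(|(\tau,y)|),\qquad
\psi_\infty(\tau,y)=|(\tau,y)|^\alpha-|\tau|^\alpha,\\
V(t,y)=\int\psi_L\bigl(t-s,y-\by(s)\bigr)\,\mu_L(ds)\geq0,\qquad
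\Delta=\mu_\by(V).
\end{gather*}
Then $\psi_L\to\psi_\infty$ locally uniformly, $R_L\mu_\by=m-V$ and
$R_L[\mu_\by]=R_L[\mu_L]-\Delta$. A Cameron--Martin shift by
$R_L\mu_\by$ gives, for Borel $A\subset C(\Sigma)$,
\begin{equation}\label{e:tilt}
e^{R_L[\mu_L]/2}P(X-m\in A)=e^{-\Delta/2}
E\bigl[e^{-\mu_\by(X-V)};\,X-V\in A\bigr].
\end{equation}
Taking $\by=0$ and requiring $0<X<2$ on the axis, we obtain from (G2)
and (G5) the lower bound of \cite{WCS},
\begin{equation}\label{e:crude}
Z_L^0\geq e^{-CL}.
\end{equation}

For a curve $\Gamma$ we write $|\Gamma|$ for its length and
$\rho_\Gamma(x)=1+\dist(x,\Gamma)$. The graph of a step function is made
into a curve by filling in the jumps.

\begin{lemma}\label{l:V}
For arguments of size $O(L)$ the following hold.

{\rm(a)} $\psi_L(\tau,y)\asymp|y|^2|(\tau,y)|^{\alpha-2}$. The function
$\sqrt{\psi_L}$ is nonincreasing in $|\tau|$ and subadditive in $y$.

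{\rm(b)} If $|x-x'|\leq h$, then
$$
\bigl|\sqrt{V(x)}-\sqrt{V(x')}\bigr|^2\leq Ch^2\int(h+|t-s|)^{\alpha-2}\mu_L(ds).
$$

{\rm(c)} If $t,t'\in[0,bL]$ and $|t-t'|\leq|y-y'|$, then
$V(x)+V(x')\geq c|y-y'|^{1+\alpha}$.

{\rm(d)} If $\Gamma$ is the graph of $\by$ over an interval of length at
least $bL/2$, then $\rho_\Gamma\leq C_0(1+V)$ above that interval.

The same is true with $\psi_\infty$ in place of $\psi_L$ and with
$\lambda\,ds$ on $\bbr$, $\lambda\geq\inf f$, in place of $\mu_L$.
\end{lemma}
\begin{proof}
The estimate in (a) follows from \eqref{e:R}. Since $R_L(\sqrt{\cdot})$
is convex and decreasing, $\psi_L$ decreases in $\tau^2$ and is concave
and increasing in $|y|^2$. This gives the rest of (a). Next, $\psi_L$ is
$\alpha$-H\"older, and
$$
|\nabla\psi_L|\leq C|\tau|^{\alpha-1}\min(1,|y|/|\tau|)\leq C|\tau|^{H-1}\sqrt{\psi_L}.
$$
So $\sqrt{\psi_L}$ changes by at most $Ch(h+|\tau|)^{H-1}$ over a distance
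$h$, and (b) is Minkowski's inequality. In (c) put $r=|y-y'|$. Whenever
$|s-t|\leq r$, one of $y,y'$ is at least $r/2$ away from $\by(s)$, so one
of the two integrands is at least $cr^\alpha$. In the same way
$V\geq c\dist(\cdot,\Gamma)^{1+\alpha}$, which gives (d).
\end{proof}

\section{The connection probability}\label{sec:main}

\begin{theorem}\label{t:main}
For every $0<\alpha<1$ and $d\geq1$ there is $\kappa_{\alpha,d}\in\bbr$
such that \eqref{e:main} holds, as $u\to\infty$, for every $b>0$ and
every covariance satisfying \eqref{e:ass} with this $\alpha$.
\end{theorem}

To define the constant we split $X$ into a part of finite range and a
part that can be treated as a deterministic function. Fix a smooth
radial $k\geq0$, supported in $\{|x|\leq1/2\}$ and normalized by
$$
\int_0^\infty\bigl[k*k(0)-k*k(x/s)\bigr]s^{\alpha-1}ds=|x|^\alpha .
$$
Then $S_\infty(\omega)=\int_0^\infty s^{\alpha+d-1}\hat k(s\omega)^2ds$.
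For $K>0$ and $\vep\in(0,1)$ let $\xi$ be the stationary field with covariance
$$
R_\xi(x)=(1-\vep)\int_0^Kk*k(x/s)\,s^{\alpha-1}ds .
$$
This covariance is nonnegative, vanishes for $|x|\geq K$, and has a
bounded Fourier transform $S_\xi$. Put
$S_*=S_\infty-S_\xi\geq\vep S_\infty$ and $S_G=S_L-S_\xi$. By
\eqref{e:S}, for large $L$,
\begin{equation}\label{e:SG}
S_G\geq\vep S_L/2,\qquad S_G/S_*\to1\ \text{ uniformly on }|\omega|\geq\omega_L .
\end{equation}
We may therefore write $X=\xi+G$, where $G$ is independent of $\xi$ and
has spectrum $S_G$. Let $\|\cdot\|_G$ and $\|\cdot\|_*$ be the norms
defined by $S_G$ and $S_*$.

\begin{lemma}\label{l:ball}
Let $\eta,\eta'>0$. If $K$ is large and $\vep$ is small enough, then for
all large $L$ and all polygonal lines $\Gamma$ with $|\Gamma|\geq bL/2$,
$$
P\bigl(|G|\leq\eta\rho_\Gamma\text{ on }\bbr^d\bigr)\geq e^{-\eta'|\Gamma|}.
$$
\end{lemma}
\begin{proof}
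Let $r=|x|$. We have
$R_\xi(0)-R_\xi(x)\geq(1-\vep)r^\alpha-CK^{\alpha-2}r^2$. Considering
$r\leq K$ and $r>K$ separately, we get for large $L$
$$
\|G(x)-G(0)\|_2\leq\min\{Cr^H,\varsigma(r^H+r)\},\qquad
\varsigma=C(\sqrt\vep+K^{H-1}).
$$
By Dudley's bound on dyadic balls,
$$
E\sup_x\frac{|G(x)-G(0)|}{1+|x|}\leq C\sum_{i\geq0}\min(2^{i(H-1)},\varsigma),
$$
which tends to $0$ with $\varsigma$. Place points $p_i$ along $\Gamma$ at
unit spacing. It suffices that $|G|\leq\eta/2$ on $\Gamma$ and that, for
each $i$, $|G(x)-G(p_i)|\leq\eta(1+|x-p_i|)/4$ for all $x$. Apply (G5)
to the first event and (G4) to the intersection.
\end{proof}

A \emph{cell} consists of a period $\ell>0$, an $\ell$-periodic step
function $\by^\circ:\bbr\to\bbr^{d-1}$, and a periodic function
$g^\circ=\sum_{j\in\mathbb Z}g_0(\cdot-j\ell e_1)$ generated by some
$g_0\in C_c(\bbr^d)$. Let $\Gamma^\circ$ be the graph of $\by^\circ$ and
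$|\Gamma^\circ|$ its length per period. Put
\begin{gather*}
\cE=\limsup_{n\to\infty}\frac1n\Bigl\|\sum_{j=1}^ng_0(\cdot-j\ell e_1)\Bigr\|_*^2,
\qquad
V^\circ(t,y)=\int_\bbr\psi_\infty(t-s,y-\by^\circ(s))\,ds,\\
W(t,y)=V^\circ(t,y)+\int_\bbr R_\xi(t-s,y-\by^\circ(s))\,ds .
\end{gather*}
The \emph{cost} of the cell at density $\lambda>0$ and tolerance $\eta>0$ is
\begin{equation}\label{e:cost}
\tfrac12\cE+\int_0^\ell\bigl(\lambda g^\circ-\tfrac12\lambda^2W\bigr)(t,\by^\circ(t))\,dt
+\eta|\Gamma^\circ|-\log p,
\end{equation}
where $p$ is the probability that
$\xi+g^\circ-\lambda W-\eta\rho_{\Gamma^\circ}$ connects $0$ to $\ell e_1$.
Let $\kappa(\lambda;K,\vep,\eta)$ be the infimum over all cells of the
cost divided by $\ell$. It is nondecreasing in $\eta$. Multiplying
lengths by $\lambda^{-\gamma}$ and heights by $\lambda^{-\gamma H}$ shows
that, for $\lambda$ in a compact set $\Lambda\subset(0,\infty)$,
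\begin{equation}\label{e:scale}
\kappa(1;\lambda^\gamma K,\vep,\eta/C_\Lambda)\leq
\lambda^{-\gamma}\kappa(\lambda;K,\vep,\eta)\leq
\kappa(1;\lambda^\gamma K,\vep,C_\Lambda\eta).
\end{equation}
Define
$$
\kappa^+=\lim_{\eta\downarrow0}\limsup_{K\to\infty,\,\vep\to0}\kappa(1;K,\vep,\eta),
$$
and define $\kappa^-\leq\kappa^+$ with $\liminf$ in place of $\limsup$.
These extended real numbers do not involve $R$, $b$ or $\mu$.

\begin{proposition}\label{p:lower}
For admissible $\mu$,
$\limsup_L(-L^{-1}\log Z_L^0)\leq\kappa^+\int_0^bf^\gamma$. If $f$ is
constant, then $\kappa^+$ may be replaced by $\kappa^-$.
\end{proposition}

\begin{proposition}\label{p:upper}
For admissible $\mu$, $Z_L\leq e^{CL}$ and
$\liminf_L(-L^{-1}\log Z_L)\geq\kappa^-\int_0^bf^\gamma$. If $f$ is
constant, then $\kappa^-$ may be replaced by $\kappa^+$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:main}]
Apply both propositions to Lebesgue measure. Together with
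\eqref{e:crude} they show that $\kappa^+$ and $\kappa^-$ are equal and
finite. Call the common value $\kappa_{\alpha,d}$. Then, for every
admissible $\mu$,
\begin{equation}\label{e:limit}
\lim_{L\to\infty}L^{-1}\log Z_L^0=\lim_{L\to\infty}L^{-1}\log Z_L
=-\kappa_{\alpha,d}\int_0^bf^\gamma .
\end{equation}
It remains to exclude distant paths. In the original scale, a path from
$0$ that leaves the ball of radius $r_0=nr$ contains points
$x_1,\dots,x_n$ with $|x_i|=ir$. The average of the field over them has
variance at most $R(0)/n+R(r)$, which is less than $\sigma_*^2/4$ for
suitable $n$ and $r$. By (G1) such paths contribute
$O(e^{-u^2/\sigma_*^2})$ to $\Psi_d(u)$. Every other path from $0$ to
$be_1$ contains, after rescaling, a crossing of $\Sigma$. So Lemma
\ref{l:mu} and \eqref{e:limit} give \eqref{e:main}.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{proof}[Proof of Proposition \ref{p:lower}]
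Fix a real $\kappa>\kappa^+$ (or $\kappa>\kappa^-$ if $f$ is constant)
and a small $\delta>0$, and put $\beta=\delta^{H/2}$. By \eqref{e:scale}
we can choose $\eta<\beta$, and then $K$ and $\vep$, so that Lemma
\ref{l:ball} holds with $\eta'=\eta$ and
$\kappa(f(t);K,\vep,\eta)<\kappa f(t)^\gamma$ on $[\delta,b-\delta]$.

For each such $t$ take a cell of cost less than $\kappa f(t)^\gamma\ell$.
The strict inequality survives if, in the definition of $p$, we confine
the path to a large ball and require the function to exceed a small
positive margin on it. With half of this margin the same cell works for
all points near $t$. By compactness, $[\delta,b-\delta]$ splits into
finitely many intervals $J_i$, each served by one cell. Call
$t\in[0,bL]$ \emph{regular} if it is at least $2\sqrt L$ away from all
endpoints of the intervals $LJ_i$.

Let $\by$ be the $i$th periodic profile on $LJ_i$ and $0$ on the two end
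intervals, and let $\Gamma$ be its graph. Let $g^{(i)}$ be the sum of
those translates of the $i$th generator whose shift lies in $LJ_i$, at
least $\sqrt L$ from its endpoints. Let $g$ be $\sum_ig^{(i)}$ plus a
function of norm $o(1)$ that equals $3\beta$ on $\Sigma$.

We have $|\nabla^j(1/S_*)|\leq C_{j,\vep}|\omega|^{d+\alpha-j}$, so away
from the origin the inverse Fourier transform of $1/S_*$ is
$O(|x|^{-2d-\alpha})$. The inner products of distinct $g^{(i)}$ are
therefore $O(1)$. Their Fourier transforms are $O(L)$, so frequencies
below $\omega_L$ contribute $O(L^2\omega_L^{2d+\alpha})=o(L)$ to their
squared $G$-norms. By \eqref{e:SG},
$$
\|g\|_G^2\leq L\sum_i|J_i|\,\cE_i/\ell_i+o(L).
$$

In \eqref{e:tilt} restrict to the event $|G-g|\leq\eta\rho_\Gamma$, use
(G2) and Lemma \ref{l:ball}, and remove the factor $e^{-\mu_\by(\xi)}$ by
a Cameron--Martin shift of $\xi$. With $W_L=V+R_\xi\mu_\by$ and
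$F=\xi+g-W_L-\eta\rho_\Gamma$ this gives
\begin{align}\label{e:low}
-\log Z_L^0\leq{}&\tfrac12\|g\|_G^2+\mu_\by\bigl(g-\tfrac12W_L\bigr)+\eta|\Gamma|+C\eta L\\
&-\log P(F\text{ connects $0$ to $bLe_1$ in }\Sigma).\notag
\end{align}
By (G3) we may bound the last probability piece by piece.

The profile is bounded uniformly in $L$, and $|\tau|^{\alpha-2}$ is
integrable at infinity. Lemma \ref{l:V}(a) thus gives
$W_L=f(t/L)W+o(1)$ for regular $t\in LJ_i$ and bounded $y$, where $W$
belongs to the $i$th cell. The margin absorbs the error. Hence the
regular periods contribute at most
$L\kappa\int_\delta^{b-\delta}f^\gamma+o(L)$ to \eqref{e:low}. Near the
irregular points $g$, $W_L$ and $\rho_\Gamma$ are bounded on the axis and
on $\Gamma$. There we follow the axis, at a total cost $O(\sqrt L)$.

Let $\mu'$ be the restriction of $\mu_L$ to the end intervals. At their
regular points $V=o(1)$ on the axis, so $F>\xi-R_\xi\mu'+\beta$ there. By
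(G2), (G4) and (G5), $F$ is positive at all these points with probability at least
$$
\exp\bigl\{-\tfrac12R_\xi[\mu']-C\beta^{-1/H}\delta L\bigr\}.
$$
The first term is compensated in \eqref{e:low}, because
$\mu'(W_L)\geq R_\xi[\mu']$. So the end intervals contribute at most
$C(\beta+\sqrt\delta)L$. Now let $\delta\to0$.
\end{proof}

\section{The upper bound}\label{sec:upper}

This section proves Proposition \ref{p:upper}. Fix a real
$\kappa<\kappa^-$ (or $\kappa<\kappa^+$ if $f$ is constant), and let $L$
run along a sequence that realizes the lower limit. We will choose
parameters in the order
$$
M,\quad\delta,\quad\eta,\quad(K,\vep),\quad A,\quad N,
$$
and $L$ tends to infinity with all of them fixed.

\smallskip
\emph{Step 1: reduction to one profile.}
Let $M$ be large, $\bar M=M^{1+H}$, $n=\lfloor L/M\rfloor$ and
$j'=\min(j,n+1-j)$. Divide $[0,bL]$ into consecutive intervals
$I_1,\dots,I_n$ with lengths $h_j$ proportional to $(j')^{1/H}$, so that
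$h_j\asymp M(j'/n)^{1/H}$. Admissibility gives, for $t\in I_j$ and $r\geq h_j$,
\begin{equation}\label{e:mesh}
\mu_L([t-r,t+r])\leq CrL/(j'h_j)\leq C\bar Mh_j^{-1-H}r .
\end{equation}
Since $j'$ is concave in $j$, we also have
$\dist(I_i,I_j)\geq c|i-j|\max(h_i,h_j)$ for $|i-j|\geq2$.

Consider the profiles that take a value $y_j\in h_j\mathbb Z^{d-1}$ on
$I_j$, and put
$$
Q_j=\Sigma\cap\bigl(\bar I_j\times(y_j+[-h_j,h_j]^{d-1})\bigr).
$$
Let $A_\by$ be the set of functions that, for every $j$, connect the
right face of $Q_j$ to $\{t=bL\}$ in the part of $\Sigma$ to the right of
$I_j$. A function that crosses $\Sigma$ belongs to some $A_\by$, as one
sees from the last visits of the path to the dividing hyperplanes. Put
$$
o_j(F)=\mu_L(I_j)\osc_{Q_j}F,\qquad\|F\|_o^2=\sum_jo_j(F)^2 .
$$
A function $F\in A_\by$ is positive somewhere in each $Q_j$. Hence its
negative part satisfies
\begin{equation}\label{e:neg}
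\int_UF_-\,d\mu_\by\leq\sqrt{n'}\,\|F\|_o
\quad\text{if $U\subset[0,bL]$ meets $n'$ of the intervals $I_j$.}
\end{equation}
Here and below, the domain of such an integral refers to the variable $t$.

By \eqref{e:mesh} and Dudley's bound, $Eo_j(X)^2\leq C\bar M^2$. By
\eqref{e:R}, the variables $\mu_L(I_j)(X(x_j)-X(x_j'))$ with
$x_j,x_j'\in Q_j$ have covariances bounded in absolute value by
$C\bar M^2(1+|i-j|)^{\alpha-2}$. These are summable, as $\alpha<1$. So
(G1) applies to $\|X\|_o$ with $\sigma\leq C\bar M$ and mean at most
$C\bar M\sqrt n$. By Lemma \ref{l:V}(b) and \eqref{e:mesh},
$\mu_L(I_j)(\osc_{Q_j}\sqrt V)^2\leq C\bar M^2$, and therefore
$$
\|V\|_o\leq C\bar M\sqrt\Delta+C\bar M^2\sqrt n .
$$
By \eqref{e:neg}, the right side of \eqref{e:tilt} with $A=A_\by$ is thus at most
$$
e^{-\Delta/2}Ee^{\sqrt n\|X-V\|_o}\leq\exp\{-\Delta/4+C\bar M^2n\}.
$$

To count profiles, note that
$\Delta\geq c\sum_jh_j^2(|y_j-y_{j+1}|^\alpha-Ch_j^\alpha)$. Summing
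successively over $y_1,y_2,\dots,y_n$ we find
$$
\sum_\by e^{-\Delta/\bar M^2}\leq L^C\prod_jC(n/j')^C\leq e^{Cn}.
$$
Consequently, for a suitable $C_1$, the profiles with
$\Delta>C_1\bar M^2n$ contribute at most $e^{-ML}$ to $Z_L$, and there
are at most $e^{Cn}$ others. In particular $Z_L\leq e^{CL}$.

Write $Y=X-V$. We may also discard the event $\mu_\by(Y)>ML$ and, by the
Cauchy--Schwarz inequality, the event $\|X\|_o>C_M\sqrt L$. So there is a
profile with $\Delta\leq C_ML$ such that
\begin{equation}\label{e:one}
Z_L\leq e^{CL/M}\Bigl(3e^{-ML}+e^{-\Delta/2}E\bigl[e^{-\mu_\by(Y)};B\bigr]\Bigr),
\end{equation}
where
$B=\{Y\in A_\by,\ \|Y\|_o\leq C_M\sqrt L,\ \mu_\by(|Y|)\leq C_ML\}$.

\smallskip
\emph{Step 2: replacing $G$ by a deterministic function.}
Call $[\delta L,(b-\delta)L]$ the \emph{bulk}, and let $\Gamma$ be the
graph of $\by$ over it. Lemma \ref{l:V}(c), applied to adjacent
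intervals $I_j$, gives $|\Gamma|\leq C_{M,\delta}L$. For small $\eta$ put
$\eta_1=C_0\eta$ and $\theta=1-3\eta_1$. By \eqref{e:scale} and Lemma
\ref{l:ball} we can choose $K$ and $\vep$ so that
\begin{equation}\label{e:choice}
\kappa(\theta f(t);K,\vep,\eta)\geq\kappa\cdot(\theta f(t))^\gamma,
\qquad\delta\leq t\leq b-\delta,
\end{equation}
and $P(|G|\leq\eta\rho_\Gamma)\geq e^{-\eta^2L}$. By (G1), at the price
of another $e^{-ML}$ in \eqref{e:one}, we add to $B$ the condition
$\int_{\rm bulk}|\xi|\,d\mu_\by\leq C_{M,\delta,K}L$.

For $h\in C(\Sigma)$ let
\begin{gather*}
F(h)=E[e^{-\mu_\by(Y)}\one_B\mid G=h],\\
\mathcal I(h)=\inf\{\|g\|_G:|h-g|\leq\eta\rho_\Gamma\text{ on }\Sigma\}.
\end{gather*}
By the isoperimetric inequality, used as in \cite{KL},
$P(\mathcal I(G)\leq r)\geq\Phi(r-\eta\sqrt{2L})$, where $\Phi$ is the
standard normal distribution function. Hence
$Ee^{(1-\eta)\mathcal I(G)^2/2}\leq\eta^{-1}e^{\eta L}$. We may assume
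that $EF(G)\geq e^{-ML}$, since otherwise \eqref{e:one} is already
sufficient for large $M$. Then there are $h$ and $g$ with
$|h-g|\leq\eta\rho_\Gamma$ and
\begin{equation}\label{e:freeze}
EF(G)\leq e^{2\eta L}F(h)\,e^{-(1-\eta)\|g\|_G^2/2}.
\end{equation}
Since $F\le e^{C_ML}$, we have $\|g\|_G^2\leq C_ML$. Since $F(h)>0$, the
definition of $B$ gives $\int_{\rm bulk}|g|\,d\mu_\by=O(L)$.

Let $\varpi(s)=\vep$ for $s\leq K$ and $\varpi(s)=1$ for $s>K$. For
$\phi\in L^2(\bbr^d\times(0,\infty))$ put
$$
T\phi(x)=\iint\sqrt{\varpi(s)}\,s^{(\alpha-1-d)/2}k\Bigl(\frac{x-z}s\Bigr)\phi(z,s)\,dz\,ds .
$$
By Plancherel's theorem, $\|T\phi\|_*\leq\|\phi\|_2$ for compactly
supported $\phi$. Write $g=g^0+g^1$, where $g^0$ carries the frequencies
below $\omega_L$. Then
$\sup|\nabla g^0|\leq C\omega_LL^H\|g\|_G\to0$. Define $\phi$ by
$$
\hat\phi(\omega,s)=\sqrt{\varpi(s)}\,s^{(\alpha-1+d)/2}\hat k(s\omega)\,\hat g^1(\omega)/S_*(\omega).
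$$
By \eqref{e:SG}, $\|\phi\|_2^2\leq\|g\|_G^2+o(L)$. With
$\phi_i=\phi\one(2^{i-1}<s\leq2^i)$, $i\in\mathbb Z$, the series
$\sum_iT\phi_i$ converges uniformly to $g^1$, and
\begin{equation}\label{e:Ti}
|\nabla^jT\phi_i(x)|\leq C_j2^{i(H-j)}\bigl\|\phi_i\one(|z-x|\leq2^{i-1})\bigr\|_2 .
\end{equation}

\smallskip
\emph{Step 3: good blocks.}
Let $N$ be a large power of $2$, and put $w=N^{1/(2+3H)}$ and
$N_1=N^{3/(1-\alpha)}$. Note that
\begin{equation}\label{e:w}
w^{2+\alpha}=o(N),\qquad N=o(w^{2+2\alpha}).
\end{equation}
Let $a_i(t)$ be the $L^2$ norm of $\phi_i$ over the set where the first
coordinate of $z$ is within $2^{i+1}$ of $t$. For $t$ in the bulk, at
least $N_1$ from its endpoints, put
\begin{align*}
\beta(t)={}&N^{-1/2}\sum_ia_i(t)\min\{1,(N/2^i)^{1-H}\}\\
&+\int_{|s-t|\leq N_1}\psi_L\bigl(w+|s-t|,\by(s)-\by(t)\bigr)\,ds .
\end{align*}
We claim that, along a subsequence of $L$ not depending on $N$,
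\begin{equation}\label{e:beta}
\lim_{N\to\infty}\limsup_LL^{-1}\int\beta(t)\,dt=0 .
\end{equation}
Choose the subsequence so that, for every $i$, $L^{-1}\|\phi_i\|_2^2$
converges to some $q_i$, and $L^{-1}$ times the part of the double
integral $\Delta$ over $2^{i-1}<|t-s|\leq2^i$ converges to some $q_i'$.
By Fatou's lemma $\sum_i(q_i+q_i')<\infty$. As
$\int a_i^2\,dt=2^{i+2}\|\phi_i\|_2^2$, the first term of $\beta$
contributes at most
$$
C\sum_i\sqrt{q_i}\,\min\{(2^i/N)^{1/2},(N/2^i)^{1/2-H}\}.
$$
This tends to $0$, because $H<1/2$. In the second term fix $i_0$. The
range $|s-t|>2^{i_0}$ contributes at most $C\sum_{i>i_0}q_i'$. The other
range contributes $O(4^{i_0}w^{\alpha-1})$, since
$\psi_L(\tau,y)\leq C|y||\tau|^{\alpha-1}$ and $|\Gamma|=O(L)$. Letting
$N\to\infty$ and then $i_0\to\infty$ proves \eqref{e:beta}.

Let $\mathsf e$ be the marginal of $\phi^2dz\,ds$ in the first coordinate
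of $z$, and put
$$
\mathsf m(dt)=\mathsf e(dt)+\one_{\rm bulk}(t)\,(V+|g|)(t,\by(t))\,dt .
$$
The total mass of $\mathsf m$ is $O(L)$. Call $t$ \emph{good} if it is
not an endpoint of any $I_j$, if $\beta(t)\leq\vep_N$, and if
\begin{equation}\label{e:HL}
\mathsf m([t-r,t+r])\leq Ar\quad\text{for all }r>0 .
\end{equation}
Let $\vep_N\to0$ slowly. By \eqref{e:beta} and the Hardy--Littlewood
maximal inequality, the proportion of the bulk that is not good is
arbitrarily small for large $A$ and $N$.

Fill the bulk with blocks of length $N$ separated by gaps of length $K$,
and keep the blocks with two good endpoints. Average over the shifts of
this pattern. For some shift, the union $U$ of the kept blocks covers all
but an arbitrarily small proportion of the bulk. Choosing $A$ and $N$
accordingly, we see that the complement of $U$ meets
$n'\leq C\delta^{H/(1+H)}n$ of the intervals $I_j$. By \eqref{e:neg}, on $B$,
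$$
-\mu_\by(Y)\leq-\theta\int_UY\,d\mu_\by+C_M\bigl(\eta L+\sqrt{n'L}\bigr).
$$

For a block $J=[t_0,t_1]$ let $z_\iota=(t_\iota,\by(t_\iota))$,
$\iota=0,1$. If $G=h$ and $B$ occurs, then $\xi+g-V+\eta\rho_\Gamma$
connects the $CM$-neighborhood of $z_0$ to $\{t=t_1\}$ within
$J\times\bbr^{d-1}$. Also $Y\geq\xi+g-V-\eta$ on $\Gamma$. The
restrictions of $\xi$ to different blocks are independent. Let $\nu_J$ be
the restriction of $\theta\mu_\by$ to $J$, and remove the factor
$e^{-\nu_J(\xi)}$ in each block by a Cameron--Martin shift. From
\eqref{e:freeze} we obtain
\begin{equation}\label{e:sum}
-\log\bigl(e^{-\Delta/2}EF(G)\bigr)\geq\sum_Jc(J)-C_M\bigl(\eta L+\sqrt{n'L}\bigr),
\end{equation}
where the sum is over the kept blocks and
$$
c(J)=\tfrac12\mathsf e(J)+\int_J\bigl(\theta g-\tfrac12V\bigr)d\mu_\by
-\tfrac12R_\xi[\nu_J]-\log p_J .
$$
Here $p_J$ is the probability that the connection just described is made by
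$$
F_J=\xi-R_\xi\nu_J+g-V+\eta\rho_\Gamma .
$$

In the next lemma and its proof, $O(\cdot)$ and $o(\cdot)$ refer to
$L\to\infty$ followed by $N\to\infty$. They are uniform in the block and
may depend on all the other parameters.

\begin{lemma}\label{l:block}
Let $J=[t_0,t_1]$ have good endpoints, let $\lambda=f(t_0/L)$, and let
$\Gamma_J$ be the part of $\Gamma$ over $J$. Then
$$
c(J)\geq\kappa\cdot(\theta\lambda)^\gamma N-C\eta\int_J(1+V)\,d\mu_\by-\eta|\Gamma_J|-o(N).
$$
\end{lemma}

Sum this over the blocks and insert the result in \eqref{e:sum} and
\eqref{e:one}. As $\Delta\leq C_ML$ and $|\Gamma|\leq C_{M,\delta}L$, the
errors divided by $L$ vanish when we let $N\to\infty$, $A\to\infty$,
$\eta\to0$, $\delta\to0$ and $M\to\infty$ in turn. This gives
$\liminf(-L^{-1}\log Z_L)\geq\kappa\int_0^bf^\gamma$ and proves
Proposition \ref{p:upper}.

\begin{proof}[Proof of Lemma \ref{l:block}]
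We build a cell of period $2N$ by reflecting the block in the hyperplanes
$\{t=t_0\}$ and $\{t=t_1\}$, with $z_0$ as the origin. For an object
defined over $J$, its \emph{reflected extension} is the extension
invariant under both reflections.

\emph{Confinement.} By \eqref{e:HL}, $V(z_\iota)+|g(z_\iota)|\leq A$.
Lemma \ref{l:V}(c) then gives $|\by(t_1)-\by(t_0)|\leq N$. Put
$$
D=\{(t,y):t\in J,\ |y-\by(t_\iota)|\leq w+|t-t_\iota|\text{ for }\iota=0,1\}.
$$
Let $D_w$ be the part of $D$ where $t_0+w\leq t\leq t_1-w$. The rest of
$D$ lies in the balls $B_\iota$ of radius $3w$ around $z_\iota$.

The curve $\Gamma_J$ lies in $D$. Indeed, suppose that
$r=|\by(t)-\by(t_\iota)|>w+|t-t_\iota|$. Then Lemma \ref{l:V}(c) makes
$V\geq cr^{1+\alpha}-A$ along the graph on an interval of fixed length
containing $t$. This contradicts \eqref{e:HL} for large $N$.

Apply \eqref{e:Ti} with $j=0$ for $2^i\leq r$ and with $j=1$ for
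$2^i>r$. With \eqref{e:HL} this gives
\begin{equation}\label{e:hold}
|g(x)|=O(r^{1/2+H})\quad\text{if }|x-z_\iota|\leq r,\ 1\leq r\leq10N .
\end{equation}
On the lateral boundary of $D$ we have
$|y-\by(t_\iota)|=w+|t-t_\iota|=:r$ for some $\iota$, and so
$V\geq cr^{1+\alpha}-A$. By \eqref{e:hold} and Lemma \ref{l:V}(d),
$F_J\leq\xi-c_1w^{1+\alpha}$ there, for some $c_1>0$. Let $\Omega$ be the
event that $|\xi|<c_1w^{1+\alpha}$ on $D\cup B_0\cup B_1$. On $\Omega$ the
path in the definition of $p_J$ stays in $D$.

By (G1) and \eqref{e:w}, $-N^{-1}\log P(\Omega^c)\to\infty$. All terms of
$c(J)$ other than $\log p_J$ are $O(N)$, so the lemma holds if
$p_J\leq2P(\Omega^c)$. We assume from now on that $p_J>2P(\Omega^c)$.

\emph{The profile.} Let $\by^\circ$ be the reflected extension of
$\by|_J$. It has oscillation $O(N)$. Summing over the reflected copies of
$J$ with Lemma \ref{l:V}(a), we get for $0\leq v\leq N$
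\begin{multline}\label{e:fold}
\int_\bbr\psi_\infty\bigl(v+|s-t_\iota|,\by^\circ(s)-\by(t_\iota)\bigr)ds\\
\leq C\int_J\psi_L\bigl(v+|s-t_\iota|,\by(s)-\by(t_\iota)\bigr)ds .
\end{multline}
The case $v=0$ gives $V^\circ(z_\iota)=O(1)$. By Lemma \ref{l:V}(b),
$V^\circ=O(w^{1+\alpha})$ on $B_\iota$.

Split the integral defining $V$ into the part $V'$ over
$|s-t_0|\leq N_1$ and the remainder $V''$, and put
$c_*=V''(z_0)\in[0,A]$. The proof of Lemma \ref{l:V}(b) shows that the
oscillation of $\sqrt{V''}$ on $D$ is $O(NN_1^{(\alpha-1)/2})=o(1)$. So
$V''=c_*+o(1)$ on $D$. The corresponding remainder of $V^\circ$ is
$O(N^2N_1^{\alpha-1})=o(1)$ on $D$.

Let $(t,y)\in D_w$. If $s\notin J$ and $t_\iota$ is the endpoint nearest
to $s$, then $|t-s|\geq w+|s-t_\iota|$. By subadditivity and
\eqref{e:fold} with $v=w$,
$$
\int_{|s-t_0|\leq N_1}\psi_L\bigl(t-s,\by^\circ(s)-\by(s)\bigr)ds
\leq C\bigl(\beta(t_0)+\beta(t_1)\bigr)=o(1).
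$$
Minkowski's inequality now gives
$\sqrt{\lambda V^\circ}=\sqrt{V'}+o(1)$ on $D_w$. Hence
\begin{equation}\label{e:Vcomp}
|\lambda V^\circ-V'|\leq\eta_1V'+o(1)\quad\text{on }D_w .
\end{equation}

\emph{The function.} We now construct a reflection invariant function
that agrees on $D_w$ with
$$
\tilde g=g^1+g^0(z_0)-(1-\eta_1)c_*+3\eta_1
=g-(1-\eta_1)c_*+3\eta_1+o(1).
$$
Restrict $\phi$ to $s\leq N$ and to those $z$ over $J$ whose transversal
coordinate is within $10N$ of $\by(t_0)$. Let $g_a$ be the image under
$T$ of the reflected extension of this restriction. It is a periodic
function of the kind allowed in a cell, with $\cE\leq2\mathsf e(J)$. As
in \eqref{e:hold}, $g_a-g_a(z_\iota)=O(w^{1/2+H})$ on $B_\iota$.

Put $e=\tilde g-g_a$ and $a_i=a_i(t_0)+a_i(t_1)$. Let
$$
D^+=\{(t,y):t\in J,\ |y-\by(t_\iota)|\leq3|t-t_\iota|\text{ for }\iota=0,1\}.
$$
Take $x\in D^+$, let $t_\iota$ be the nearer endpoint, and put
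$r=|t-t_\iota|$. The scales $2^i<r$ cancel in $e$ near $x$. So
\eqref{e:Ti} gives, for $0\leq j\leq d$,
\begin{equation}\label{e:symbol}
\begin{gathered}
r^j\bigl|\nabla^j(e-e(z_\iota))(x)\bigr|\leq Cr^Hb(r),\\
b(r)=\sum_ia_i\min\{(2^i/r)^H,(r/2^i)^{1-H}\}.
\end{gathered}
\end{equation}
The sum of $b(r)$ over dyadic $r\leq N$ is at most
$C\sqrt N(\beta(t_0)+\beta(t_1))=o(\sqrt N)$. Moreover,
$$
|e(z_\iota)|\leq O(1)+C\sum_{2^i\leq N}2^{iH}a_i=o(N^{1/2+H}).
$$

Let $\bar e$ be a reflection invariant function that equals $e(z_\iota)$
within $N/4$ of $z_\iota$, vanishes for $|y-\by(t_0)|\geq10N$, and has
$N^j|\nabla^j\bar e|=o(N^{1/2+H})$ for $0\leq j\leq d$. Let $\chi$ be a
smooth function with values in $[0,1]$ that equals $1$ on $D_w$, is
supported in $D^+\cap\{r\geq w/2\}$, and has $|\nabla^j\chi|\leq Cr^{-j}$.
Let $\zeta_\iota\geq0$ be a smooth radial bump of width $4w$ around
$z_\iota$ that equals $C_2w^{1+\alpha}$ on $B_\iota$, where $C_2=O(1)$ is
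large. Define $g^\circ$ as the reflected extension of
$$
g_a+\bar e+\chi\,(e-\bar e)+\zeta_0+\zeta_1 .
$$
The first three terms add up to $\tilde g$ on $D_w$. On
$B_\iota\cap\{t\in J\}$ they form a convex combination of $\tilde g$ and
$g_a-g_a(z_\iota)+\tilde g(z_\iota)$, so their sum is $O(w^{1/2+H})$.

To estimate $\cE$, note that $\sqrt\cE$ is a seminorm in the generator and that
$$
1/S_*\leq C\vep^{-1}r^{-d-\alpha}(1+|r\omega|^{2d})\quad\text{for every }r>0 .
$$
So a generator $g_0$ supported in a ball of radius $O(r)$, where
$r=O(N)$, with $r^j|\nabla^jg_0|\leq a$ for $0\leq j\leq d$, has
$\sqrt\cE=O(ar^{-H})$. Apply this to $\bar e$, to the bumps, and to the
pieces of $\chi(e-\bar e)$ in a smooth dyadic partition of unity in $r$.
By \eqref{e:symbol} and \eqref{e:w} their total contribution to
$\sqrt\cE$ is $o(\sqrt N)$. Since $\mathsf e(J)\leq AN$,
\begin{equation}\label{e:energy}
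\cE\leq2\mathsf e(J)+o(N).
\end{equation}

\emph{The cost.} Consider the cell at density $\theta\lambda$, and put
$$
F^\circ=\xi+g^\circ-\theta\lambda W-\eta\rho_{\Gamma^\circ}.
$$
On $D_w$ we have $\theta\lambda(W-V^\circ)=R_\xi\nu_J+o(1)$. By Lemma
\ref{l:V}(d) and \eqref{e:Vcomp}, on $D_w$,
\begin{align*}
\theta\lambda V^\circ+\eta\rho_{\Gamma^\circ}
&\leq\eta_1+(1-2\eta_1)\lambda V^\circ\leq\eta_1+(1-\eta_1)V'+o(1),\\
V-\eta\rho_\Gamma&\geq-\eta_1+(1-\eta_1)(V'+c_*)-o(1).
\end{align*}
By the definition of $\tilde g$, it follows that $F^\circ\geq F_J$ on
$D_w$. If $C_2$ is large, then $F^\circ>0$ on $B_0\cup B_1$ whenever
$\Omega$ occurs. So $F^\circ$ connects $z_0$ to $z_1$ with probability at
least $p_J/2$. By reflection and (G3), the probability in \eqref{e:cost}
satisfies $p\geq(p_J/2)^2$.

Along the graph in $D_w$, \eqref{e:Vcomp} and $V=V'+c_*+o(1)$ give
$$
\theta\tilde g-\tfrac12\theta^2\lambda V^\circ\leq\theta g-\tfrac12V+C\eta(1+V).
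$$
The bumps and the points within $w$ of $t_0$ or $t_1$ contribute
$O(w^{2+\alpha})=o(N)$ to the integrals in \eqref{e:cost} and in $c(J)$.
Finally,
$$
(\theta\lambda)^2\int_J(W-V^\circ)(t,\by(t))\,dt=R_\xi[\nu_J]+o(N).
$$
Together with \eqref{e:energy}, this shows that half the cost of the cell
is at most
$$
c(J)+C\eta\int_J(1+V)\,d\mu_\by+\eta|\Gamma_J|+o(N).
$$
By \eqref{e:choice} it is at least $\kappa\cdot(\theta\lambda)^\gamma N$.
\end{proof}

\section{The role of the dimension}\label{sec:dim}

Restriction of the field to a subspace shows that $\kappa_{\alpha,d}$ is
nonincreasing in $d$. More is true.

\begin{theorem}\label{t:dim}
Let $0<\alpha<1$.

{\rm(a)} $\kappa_{\alpha,1}>0$ and $\kappa_{\alpha,2}<\kappa_{\alpha,1}$.

{\rm(b)} There are $c,C>0$, depending only on $\alpha$, such that
$\kappa_{\alpha,d}\leq C-c\sqrt d$ for all $d$.
\end{theorem}

By part (a), for $d\geq2$ and given that the two points are connected,
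the straight segment lies in the excursion set with probability at most
$\exp\{-cu^{2/(2+\alpha)}\}$ for large $u$. Any fixed path lies in the
excursion set with probability at most $e^{-u^2/2\sigma_*^2}$, as one
sees by lifting $\nu_*$ to it. By part (b), in high dimensions
$\Psi_d(u)$ exceeds this bound by a stretched exponential factor.

\begin{proof}
Take $R(r)=e^{-r^\alpha}$, $b=1$, $\mu$ equal to Lebesgue measure, and
$\by=0$. Write $Z^{(d)}$ for $Z_L$ in dimension $d$. By \eqref{e:tilt},
\begin{equation}\label{e:straight}
Z^{(d)}=E\bigl[e^{-\mu_L(X)};\,X-V\text{ crosses }\Sigma\bigr],
\qquad0\leq V\leq C|y|^{1+\alpha},
\end{equation}
with $C$ independent of $d$. By \eqref{e:limit},
$-L^{-1}\log Z^{(d)}\to\kappa_{\alpha,d}$.

(a) Work in the plane. Let $x_j=(10j,0)$ for
$1\leq j\leq n=\lfloor L/10\rfloor-1$, and let $D_j$ be the disc of
radius $3$ around $x_j$. Take a smooth $h$, supported in $\{|x|<3\}$, with
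$h(0)=-1$, $h\geq0$ for $|x|\geq1$, and $h\geq1$ for $|x|=2$. Put
$h_j=h(\cdot-x_j)$. Since $1/S_L\leq C(1+|\omega|^4)$,
\begin{equation}\label{e:bessel}
\Bigl\|\sum_jc_jh_j\Bigr\|_X^2\leq C\sum_jc_j^2 .
\end{equation}
Hence $X$ is distributed as $c\sum_jN_jh_j$ plus an independent field,
with $N_j$ independent standard normal. Anderson's inequality gives
$Z^{(1)}\leq Ee^{-\mu_L(|X|)}\leq(Ee^{-c|N_1|})^n$, and so
$\kappa_{\alpha,1}>0$.

For the strict inequality we make local modifications, in the spirit of
\cite{AG}. Let $\mathcal A$ be the event that $X>0$ on the axis, and let
$Q$ have density $e^{-\mu_L(X)}\one_{\mathcal A}/Z^{(1)}$. By
\eqref{e:crude} this density is at most $e^{CL}$. Let $Y_j$ be the
Gaussian linear functional associated with $h_j$. For large $C'$, each of
$$
\mu_L(X),\qquad\sum_jY_j^2,\qquad\sum_j(\osc_{D_j}X)^2
$$
exceeds $C'L$ with $Q$-probability $o(1)$. For the first this follows
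from the form of the density. For the other two it follows from (G1),
with \eqref{e:bessel} and the covariance bound of Step 1 in Section
\ref{sec:upper}. So, for a large constant $B$, the set
$$
\mathcal G=\{j:\ Y_j\leq B,\ |X|+V<B\text{ on }D_j\}
$$
has at least $n/2$ elements with $Q$-probability at least $1/2$.

Suppose that $\mathcal A$ occurs and $S\subset\mathcal G$. Then
$X+B\sum_{j\in S}h_j-V$ is positive along the axis with semicircular
detours around the points $x_j$, $j\in S$. It is negative at $x_j$
exactly when $j\in S$. Different sets $S$ therefore produce disjoint
parts of the event in \eqref{e:straight}. The Cameron--Martin formula and
\eqref{e:bessel} give
$$
Z^{(2)}\geq Z^{(1)}E_Q\sum_{S\subset\mathcal G}e^{-CB^2|S|}
\geq\tfrac12Z^{(1)}\bigl(1+e^{-CB^2}\bigr)^{n/2}.
$$

(b) It is enough to consider large $d$, and the constants below do not
depend on $d$. The function $R_L(\sqrt{\cdot})$ is completely monotone, so
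$R_L(r)=\int e^{-sr^2}\pi'(ds)$. Expand the factor $e^{2sy\cdot y'}$ in a
power series and separate the linear term. On the union of the axis and
the cylinder $|y|=1$ this gives
$$
X(t,y)=y\cdot\Theta(t)+X'(t,y),
$$
where $X'$ is independent of $\Theta$. The $d-1$ coordinates of $\Theta$
are independent stationary processes with covariance
$a(\tau)=|R_L'(r)|/r$, where $r=\sqrt{\tau^2+2}$. By \eqref{e:R}, $a>0$,
$a(0)\geq c$ and $|a''(\tau)|\leq C(1+|\tau|)^{\alpha-4}$.

On an interval of a small fixed length, each coordinate stays above $c$
with probability at least $1/4$. With probability at least $1/2$, at
least $d/8$ of the coordinates do so. By (G3),
$\min_{[0,L]}|\Theta|\geq c\sqrt d$ with probability at least $e^{-CL}$.
By (G1), $\int_0^L|\Theta'|\leq C\sqrt dL$ outside an event of
probability $e^{-dL}$. When both inequalities hold, the curves
$t\mapsto(t,\pm\Theta(t)/|\Theta(t)|)$ have length at most $CL$. Given
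$\Theta$, (G4) and (G5) then show that $|X'|<1$ on these curves and on
the axis with probability at least $e^{-CL}$.

Thus, with probability at least $e^{-CL}$, we have $|X|<1$ on the axis,
$X>c\sqrt d-1$ on one crossing of $\Sigma\cap\{|y|\leq1\}$, and
$X<1-c\sqrt d$ on another. This event is symmetric. By (G2) we may shift
it by the constant $C'-c\sqrt d$ at a cost $e^{-o(1)}$. For large $C'$ the
shifted event is contained in the event in \eqref{e:straight}, and on it
$-\mu_L(X)\geq(c\sqrt d-C'-1)L$.
\end{proof}

\section{The exponential covariance}\label{sec:exp}

Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function.

\begin{theorem}\label{t:exp}
If $R(r)=e^{-r}$, then for all $d\geq1$ and $b>0$, as $u\to\infty$,
$$
\log\Psi_d(u)=-\frac{2+b}4\,u^2-\bigl(a_1+o(1)\bigr)\,b\,(u/2)^{2/3}.
$$
\end{theorem}

For $d=1$ this is a Feynman--Kac computation of the kind in \cite{FS}.
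The content of the theorem is that free paths do no better.

\begin{proof}
Rescale with $L=u^{2/3}$. Then $R_L(r)=Le^{-r/L}$, the level is $L^2$, and
$\mu_L=\frac12(L\delta_0+L\delta_{bL}+dt)$. On the axis the field is an
Ornstein--Uhlenbeck process $U$. Minus its generator is unitarily
equivalent to $-\partial_x^2+x^2/(4L^2)-1/(2L)$. The lowest Dirichlet
eigenvalue of $-\partial_x^2+x/2$ on $(0,\infty)$ is $E_*=a_12^{-2/3}$.

For the lower bound use \eqref{e:tilt} with $\by=0$, and require
$0<U<x_0$ on $[0,bL]$ and $U<\eta$ at both endpoints. By the Feynman--Kac
formula and the spectral theorem,
$$
\log Z_L^0\geq-\eta L-bL\,E(x_0)-o(L),
$$
where $E(x_0)$ is the corresponding eigenvalue on $(0,x_0)$. Let
$\eta\to0$ and $x_0\to\infty$.

For the upper bound, confine the path to $|y|\leq r_0L$ as in the proof
of Theorem \ref{t:main}. Fix a small $\delta$, adjusted slightly with $L$
so that $n=bL/\delta$ is an integer. Put $\mu_j=L\tanh(\delta/2L)$ for
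$0<j<n$, and $\mu_0=\mu_n=(L+\mu_1)/2$. Then
$\sum_i\mu_iR_L(|i-j|\delta)=L^2$ for all $j$, and
$$
\cR:=L^2\sum_j\mu_j=(1+b/2)u^2-O(\delta^2L).
$$
A connection provides a sequence $\by=(y_j)$ with $y_0=y_n=0$ and
$X(j\delta,y_j)>L^2$ for all $j$. The sum
$Y_\by=\sum_j\mu_jX(j\delta,y_j)$ then exceeds $\cR$. Its variance is
$\cR-\Delta$, where
\begin{align}\label{e:stiff}
\Delta&=\sum_{i,j}\mu_i\mu_j\psi_L\bigl((i-j)\delta,y_i-y_j\bigr)\\
&\geq c_\delta\Bigl(\sum_j|y_j|^2+\sum_{i\neq j}\frac{d_{ij}^2}{|i-j|}\Bigr),
\qquad d_{ij}=\min(|y_i-y_j|,1).\notag
\end{align}
Here we used $\psi_L(\tau,y)\asymp|y|^2/|(\tau,y)|$, and the first sum
comes from the terms with $i=0$. By Dudley's bound,
$E\sup_y(X(t,y)-X(t,0)-c|y|^2)$ is bounded uniformly in $L$ for each
$c>0$. So $E\sup_\by(Y_\by-\Delta/8)\leq C_\delta L$. By (G1), the
sequences with $D\leq\Delta\leq2D$ contribute at most
$\exp\{-\cR/2-D/4+C_\delta L\}$. We may therefore assume that
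$\Delta\leq C_\delta'L$.

We claim that these sequences can be covered by $e^{o(n)}$ balls of
radius $\varrho=\delta/10$ in the supremum norm. Fix an integer $q$. For
$|i-i'|\leq q$, divide the inequality
$d_{ii'}^2\leq2d_{ij}^2+2d_{i'j}^2$ by $q+|i-j|$ and sum over $j$. By
\eqref{e:stiff},
$$
\sum_{|i-i'|\leq q}d_{ii'}^2=O(n/\log n).
$$
Cut the indices into strings of length $q$. On all but $o(n)$ strings the
sequence has diameter at most $\varrho/2$. It is thus determined to
accuracy $\varrho$ by the set of exceptional strings and at most $2n/q$
points of a fixed lattice, whose squared norms add up to $O(n)$. There
are at most $\exp\{C_\delta nq^{-1}\log q\}$ choices, and the claim follows.

It remains to bound $P(\max_{Q_j}X>L^2\text{ for all }j)$. Here
$Q_j\subset\{t=j\delta\}$ is a fixed ball of radius $\varrho$ with center
$x_j$, except that $Q_0$ and $Q_n$ are the two endpoints. The matrix
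$(R_L(|i-j|\delta))$ has all eigenvalues at least
$L\tanh(\delta/2L)\geq3\varrho$. Let $(G_j)$ be a Gaussian vector whose
covariance is this matrix minus $3\varrho I$. Independently, let
$\zeta_j$ be independent Gaussian fields on $Q_j$ with covariance
$3\varrho e^{-|x-x'|/\varrho}$. The field equal to $G_j+\zeta_j$ on $Q_j$
has the same variance as $X$. Its covariances are no larger within each
$Q_j$, and no smaller between different $Q_j$. Under these three
conditions, Theorem 1.1 of \cite{Gordon} says that it has at least as
large a probability as $X$ of exceeding a given level somewhere in every $Q_j$.

The variables $U(j\delta)=G_j+\zeta_j(x_j)$ have the law of the
Ornstein--Uhlenbeck process on the grid, and we extend them to such a
process $U$. Put $o_j=\max\zeta_j-\zeta_j(x_j)$. The Cameron--Martin
shift associated with $\sum\mu_jU(j\delta)$ raises each $U(j\delta)$ by
$L^2$. It raises $\zeta_j$ most at $x_j$, so it does not increase $o_j$.
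Our probability is therefore at most
$$
e^{-\cR/2}E\Bigl[e^{-\sum\mu_jU(j\delta)};\,U(j\delta)\geq-o_j\text{ for all }j\Bigr].
$$
Let $v(x)=x+\Lambda x_-$ with $\Lambda\geq2$. On the last event, since
$o_0=o_n=0$,
\begin{gather*}
\sum_j\mu_jU(j\delta)\geq\frac{\mu_1}\delta\int_0^{bL-\delta}v(U(t))\,dt-\Xi,\\
\Xi=\Lambda\delta\sum_{j=1}^{n-1}\bigl(o_j+\osc_{[(j-1)\delta,j\delta]}U\bigr).
\end{gather*}
By (G1), $\log Ee^{q\Xi}\leq C_{q,\Lambda}\sqrt\delta L$ for every $q>0$.
Also $\mu_1/\delta\to1/2$. By the Feynman--Kac formula,
$$
E\exp\Bigl\{-\tfrac12\int_0^{bL-\delta}v(U)\,dt\Bigr\}\leq e^{-bLE_\Lambda+O(1)},
$$
where $E_\Lambda$ is the lowest eigenvalue of $-\partial_x^2+v/2$ on
$\bbr$. H\"older's inequality with an exponent $p>1$ bounds the
probability by
$$
\exp\bigl\{-\cR/2-bLE_\Lambda/p+C_{p,\Lambda}\sqrt\delta L\bigr\}.
$$
Let $\delta\to0$, then $p\to1$, and finally $\Lambda\to\infty$. Since
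$E_\Lambda\uparrow E_*$, the proof is complete.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $R(r)=\exp\{-r^\alpha\}$ with $0<\alpha\leq1$, the family in the last
example of \cite{WCS}. For $\alpha<1$ it satisfies \eqref{e:ass} with
$c_0=1$. Theorems \ref{t:main}, \ref{t:dim} and \ref{t:exp} show that,
for every $d\geq2$,
$$
\lim_{u\to\infty}u^{-2/(2+\alpha)}\log\frac{\Psi_d(u)}{\Psi_1(u)}
$$
exists. For $\alpha<1$ it equals
$(\kappa_{\alpha,1}-\kappa_{\alpha,d})\int_0^bf^{2/(2+\alpha)}>0$, and for
$\alpha=1$ it is zero. The advantage of a free path on this scale thus
disappears at the Brownian value of the index.
\end{example}

\begin{example}
Let $0<\alpha<1$ and $\beta>0$. The generalized Cauchy covariance
$(1+r^\alpha)^{-\beta}$ satisfies \eqref{e:ass} with $c_0=\beta$. The
Mat\'ern covariance $2^{1-H}r^HK_H(r)/\Gamma(H)$, $H=\alpha/2$, satisfies
it with $c_0=2^{-\alpha}\Gamma(1-H)/\Gamma(1+H)$. The first is not
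integrable when $\alpha\beta\leq1$, while the second decays
exponentially. For both, \eqref{e:main} holds with the same constant
$\kappa_{\alpha,d}$ as in the previous example.
\end{example}

\end{document}
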